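# Two-stage dimension reduction for randomly oriented images: Gaussian structure of the Kronecker envelope and resolution-free denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilinear principal component analysis (MPCA) and its two-stage refinement 2SDR denoise images by estimating a Kronecker envelope, at a cost polynomial in the number of pixels. We show that this cost essentially disappears when the images have no preferred orientation relative to the pixel grid, as in cryogenic electron microscopy (cryo-EM). A stack of $d$-dimensional images that nearly has mode rank $k$ in a random orientation nearly lies in the span of $O(k^{d+\eta})$ isotropic complex Gaussians, for every $\eta>0$ and at every resolution. The exponent $d$ is optimal. From this we derive a polynomial-time procedure with data-driven ranks. Its oracle inequality depends only logarithmically on the number of pixels and requires no smoothness, eigenvalue gap or signal strength. With $k^{4+\eta}\log p$ randomly oriented $p\times p$ images, it attains, up to a constant, the risk of 2SDR with all population subspaces known.

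***Keywords—*** Image Denoising, Kronecker Envelope, Oracle Inequality, Rank Selection, Rotation Invariance.

## 1 Introduction

A cryo-EM experiment produces many large and very noisy images of a macromolecule. Chung et al. [1] proposed to reduce their dimension in two stages. MPCA first finds row and column subspaces shared by the images, and PCA is then applied to the resulting scores. They proved consistency of rank selection for a fixed image size, and found empirically that 2SDR outperforms PCA, MPCA and wavelets. This leaves open how much data the method needs when the images are large, and which images it can compress at all.

MPCA is tied to the axes of the pixel grid, whereas a particle freezes at an arbitrary angle to those axes. The images must therefore have low rank in most orientations at once. We determine what this forces and use it for estimation. Sections 1.1 and 1.2 review earlier work. Section 2 states the structure theorem, Section 2.1 gives the procedure and its theory, and Sections 2.2 and 2.3 prove the structure theorem. Section 3 treats the model of [1] and gives lower bounds. Section 4 contains concluding remarks.

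### 1.1 MPCA and the cost of the Kronecker envelope

Ye [2] and Hung et al. [3] represent a centered image as $AUB^\top$ plus noise, and ${\rm span}(B\otimes A)$ is called the Kronecker envelope. The hybrid model of [1] adds an $r$-dimensional principal subspace inside the envelope. A sample of $n$ images is then approximately a tensor of multilinear rank $(r,k,k)$.

Zhang and Xia [4] showed that the minimax risk for such tensors has order $\sigma^2(nr+rk^2+kp)$. The last term is the cost of the envelope. Under a planted clique hypothesis, they also showed that polynomial-time recovery of a rank-one $p\times p\times p$ tensor needs squared norm about $\sigma^2p^{3/2}$. Both obstacles concern a fixed coordinate system, and we show that both disappear when low rank is required in a random one.

Our procedure borrows averaging over transformations from cycle spinning [5], iterated truncation from iterative hard thresholding [6], and a semidefinite constraint from sparse PCA [7].

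### 1.2 Rotations, Gaussians and Strichartz estimates

Steerable PCA [8] exploits rotation invariance but not matrix rank. Freeman and Adelson [9] observed that polynomials times Gaussians have separable expansions in every orientation. In the converse direction, theorems of Darmois–Skitovich type, such as the stable quantum version of Cuesta [10], concern objects that are nearly products. We know of no earlier quantitative converse for general approximate rank.

For $f\in L^2(\mathbb R^d;\mathbb C^n)$, with norm $\|f\|$, put
$$Sf(y,t)=\int f(x)e^{i(y\cdot x+t|x|^2)}dx .$$
Strichartz [11] proved
$$\|Sf\|_{L^{2+4/d}(\mathbb R^{d+1})}\lesssim\|f\|,\tag{1.1}$$
and by Minkowski's inequality the constant does not depend on $n$.

An identity going back to Ozawa and Tsutsumi [12] and Planchon and Vega [13] links $Sf$ to the singular values of rotated copies of $f$. When $d=2$ and $n=1$, the refinements of (1.1) in [14, 15] would then give our structure theorem with a larger power of $k$; see also [16] for one space dimension. The sharp power for $d\ge3$ comes from a truncation in trace norm. For $d=2$ we need, as a tool, a vector-valued refinement of (1.1). We prove it through a variant of the trilinear estimates of Bennett, Carbery and Tao [17] and Ramos [18], following Guth's polynomial partitioning method.

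We use the following facts from [19, Sections 1, 2 and 4].

**(G1)** Given a nonzero integrable $W\ge0$ on $\mathbb R^3$ and $D\ge1$, there is a product of nonsingular polynomials, of degree at most $D$, whose zero set divides $\mathbb R^3$ into $\approx D^3$ disjoint open cells. The integrals of $W$ over the cells agree within a factor 2.

**(G2)** Consider the zeros of a nonsingular polynomial of degree at most $D$ inside a cylinder of radius $u$. Those at which the tangent plane makes an angle greater than $t$ with the axis are covered by $O(D^3)$ balls of radius $O(u/t)$.

**(G3)** Let $d=2$, let $f$ be supported in a fixed bounded set, let $\beta>0$, and let $B_R\subset\mathbb R^3$ be a ball of radius $R$. Then $f=\sum_Tf_T$, where each *packet* $f_T$ is supported in a disc of radius $O(R^{-1/2})$ that meets ${\rm supp}f$. If the disc has center $x_T$, then $T$ is a tube of radius $R^{1/2+\beta}$ and direction $(-2x_T,1)$. There are weights $w_T\ge0$ such that, for every subfamily $\mathbb T$ and every $z\in B_R$,
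$$\sum_Tw_T\lesssim\|f\|^2,\qquad\Big\|\sum_{\mathbb T}f_T\Big\|^2\lesssim\sum_{\mathbb T}w_T,\qquad\sum_{T\not\ni z}|Sf_T(z)|\lesssim_\beta R^{-100}\|f\|.$$
The construction is a smooth partition of unity followed by Fourier series, with $w_T$ the squared normalized coefficients. It applies unchanged to vector-valued $f$.

## 2 Two-stage dimension reduction without preferred axes

Fix $d\ge2$. A stack of $n$ images is a function $F\in L^2(\mathbb R^d;\mathbb C^n)$. For a unit vector $\omega$, write $x=s\omega+x'$ with $x'\perp\omega$. An orthogonal projection $P$ of $L^2(\mathbb R)$ acts on the variable $s$, and we denote this action by $P^\omega$. With ${\rm E}_\omega$ the uniform average over directions, define
$$K_k(F)^2={\rm E}_\omega\max_{{\rm rank}P\le k}\|P^\omega F\|^2,\qquad e_k(F)^2=\|F\|^2-K_k(F)^2 .$$
Since only one mode is reduced, $e_k(F)^2$ is at most the mean squared residual of rank-$(k,\dots,k)$ MPCA in a uniformly random frame.

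The residual of PCA is $b_r(F)=\min\|F-UF\|$, where $U$ ranges over orthogonal projections of $\mathbb C^n$ of rank at most $r$. Both $e_k$ and $b_r$ are 1-Lipschitz, and $K_k$ is a norm bounded by $\|\cdot\|$.

An *atom* is a scalar function of unit norm of the form
$$g(x)=c\exp(-\alpha|x|^2+w\cdot x),\qquad{\rm Re}\,\alpha>0,\quad w\in\mathbb C^d .$$
Put $\langle F,g\rangle=\int F\bar g\in\mathbb C^n$ and $\mu(F)=\sup_g|\langle F,g\rangle|$. An atom factorizes in every frame, so images in the span of $k$ atoms have $e_k=0$. Our first theorem is the converse.

**Theorem 1.** *For $\eta>0$ there is $C=C(d,\eta)$ such that the following hold for all $n,k\ge1$, $0<\varepsilon<1$ and integers $N\ge C(k/\varepsilon^6)^{d+\eta}$.*

*(a) If $\|h\|\le1$ and $\mu(h)\le N^{-1/2}$, then $K_k(h)\le\varepsilon$.*

*(b) For every stack $F$ there are $N$ atoms such that the projection $\Pi_H$ of each image onto their span satisfies*
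$$\|F-\Pi_HF\|^2\le e_k(F)^2+2\varepsilon\|F\|^2 .$$

*Proof of (b) from (a).* Let $\|F\|=1$, start with $H=\{0\}$, and put $h=F-\Pi_HF$. While some atom has $|\langle h,g\rangle|>N^{-1/2}$, add it to $H$. Each addition lowers $\|h\|^2$ by more than $1/N$, so the process stops within $N$ steps.

Now split $F$ by its optimal projection in each direction and average. This gives
$$\|h\|^2={\rm Re}\langle F,h\rangle\le e_k(F)\|h\|+K_k(h)\le\tfrac12e_k(F)^2+\tfrac12\|h\|^2+\varepsilon.\qquad\square$$

### 2.1 Implementation and theory

Let $V$ be the space of real functions that are constant on each unit pixel of $[0,p]^d$, $p\ge2$, and vanish elsewhere. Let $\Pi$ be the projection onto $V$. We observe
$$X=Z+\xi\in V^n,$$
where $Z$ is arbitrary and the pixel values of $\xi$ are independent $N(0,\sigma^2)$, with $\sigma$ known.

**Lemma 1.** *There is an explicit set $\mathcal D\subset V$ of $p^{O(1)}$ functions of norm at most 1, containing the pixel indicators, such that $\mu(h)\le3\mu_{\mathcal D}(h)$ on $V^n$. Here $\mu_{\mathcal D}(h)=\max_{\phi\in\mathcal D}|\langle h,\phi\rangle|$.*

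*Proof.* Up to a phase, an atom is $c_da^{-d/2}\exp\{-|x-x_0|^2/2a^2+i(y\cdot x+t|x|^2)\}$. Its integral over a pixel is $O(\min(a,1/a)^{d/2})$. Thus $\|\Pi g\|>p^{-d/2}$ forces $a,1/a\le p^{O(1)}$. It then forces $|x_0|\le p^{O(1)}$ by Gaussian decay, and $|(y,t)|\le p^{O(1)}$ by van der Corput's lemma in each coordinate.

On this parameter box, $\Pi g$ is $p^{O(1)}$-Lipschitz. Let $\mathcal D$ consist of the pixel indicators and the real and imaginary parts of $\Pi g$ over a grid of accuracy $p^{-d/2}$. Then $\mu(h)\le2\mu_{\mathcal D}(h)+p^{-d/2}\|h\|$, and $\|h\|\le p^{d/2}\mu_{\mathcal D}(h)$. $\square$

Put $\vartheta=C_d\sigma^2(\sqrt{n\log p}+\log p)$. Let $\mathcal C$ be the set of $W\in V^n$ for which some symmetric operator $\Delta$ satisfies
$$\sum_i(X_i-W_i)\otimes(X_i-W_i)\preceq n\sigma^2I+\Delta,\qquad\max_{\phi,\phi'\in\mathcal D}|\langle\phi,\Delta\phi'\rangle|\le\vartheta .$$
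By a Schur complement, $\mathcal C$ is a compact convex set defined by linear matrix inequalities. Take $\Delta=\sum_i\xi_i\otimes\xi_i-n\sigma^2I$. Bernstein's inequality and a union bound show that ${\rm P}(Z\notin\mathcal C)\le p^{-2d}$ for large $C_d$.

Given $(k,r)$, start from $W=X$.

- **Step 1.** For each $\omega$, find the rank-$k$ projection $P_\omega$ in direction $\omega$ that maximizes $\|P_\omega W\|$. Form $Y=\Pi\,{\rm E}_\omega P_\omega W$.
- **Step 2.** Perform PCA on $Y$ to obtain its best rank-$r$ approximation $UY$.
- **Step 3.** Replace $W$ by the nearest point of $\mathcal C$ to $UY$. After $\lceil d\log_2p\rceil$ rounds of Steps 1–3, call the result $\widehat Z_{k,r}$.
- **Step 4.** Let $\widehat Z$ be the $\widehat Z_{k,r}$ that minimizes, over $1\le k\le p$ and $1\le r\le n$,
$${\rm IC}(k,r)=e_k(\widehat Z_{k,r})+b_r(\widehat Z_{k,r})+\sigma\,{\rm df}(k,r)^{1/2},$$
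where, for a fixed $\eta>0$,
$${\rm df}(k,r)=\min\{k^{d+\eta}(n+\log p),\ r(n+k^{2d+\eta}\log p)\}.$$

**Theorem 2.** *For all $Z,k,r$ and $\varepsilon>0$,*
$${\rm E}\|\widehat Z_{k,r}-Z\|^2\le(1+\varepsilon)\{e_k(Z)^2+b_r(Z)^2\}+C(d,\eta,\varepsilon)\,\sigma^2{\rm df}(k,r).$$
*With the ranks selected in Step 4,*
$${\rm E}\|\widehat Z-Z\|^2\le C(d,\eta)\min_{k\le p,\,r\le n}\{e_k(Z)^2+b_r(Z)^2+\sigma^2{\rm df}(k,r)\}.$$

*Proof.* The idea is that a large difference of two points of $\mathcal C$ cannot correlate with low-rank stacks in most directions. This makes the iteration a contraction.

*Differences in $\mathcal C$.* Let $h\in\mathcal C-\mathcal C$. For a scalar function $v=\sum c_\phi\phi$, the definition of $\mathcal C$ gives
$$|\langle h,v\rangle|^2\le4n\sigma^2\|v\|^2+4\vartheta\Big(\sum|c_\phi|\Big)^2.\tag{2.1}$$
We claim that, for every projection $U$ of $\mathbb R^n$ of rank at most $2r$ and every $0<\epsilon<1$,
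$$K_{2k}(Uh)\le\epsilon\|h\|+B,\qquad B=C_\epsilon\,\sigma\,{\rm df}(k,r)^{1/2}.\tag{2.2}$$

Take $N\approx C_\epsilon k^{d+\eta/2}$ and $t=\|h\|/(3\sqrt N)$. Work among stacks with values in the range of $U$. Let $u$ be the nearest point to $Uh$ with $\mu_{\mathcal D}(u)\le t$, and put $v=Uh-u$.

By convex duality, $v=\sum c_\phi\phi$ for vectors $c_\phi\in{\rm range}\,U$ satisfying $t\sum|c_\phi|=\langle u,v\rangle$. Expanding $\|u+v\|^2\le\|h\|^2$, we obtain
$$\|u\|,\|v\|\le\|h\|,\qquad\sum|c_\phi|\le2\sqrt N\|h\|,\qquad\|v\|^2\le\langle h,v\rangle .$$
Theorem 1(a) and Lemma 1 give $K_{2k}(u)\le\epsilon\|h\|/2$.

We bound $\langle h,v\rangle$ in two ways. Applying (2.1) to each $\phi$ gives
$$\langle h,v\rangle\lesssim\{N(n\sigma^2+\vartheta)\}^{1/2}\|h\|.$$
Applying it to the at most $2r$ coordinates of $v$ in an orthonormal basis of ${\rm range}\,U$, and using the Cauchy–Schwarz and Minkowski inequalities, gives
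$$\langle h,v\rangle\lesssim\{r(n\sigma^2+N\vartheta)\}^{1/2}\|h\|.$$
Since $N\sqrt{n\log p}\le n+N^2\log p$, we get $\|v\|^2\lesssim_\epsilon\sigma\,{\rm df}(k,r)^{1/2}\|h\|$. Hence $\|v\|\le\epsilon\|h\|/2+B$, which proves (2.2).

*Contraction.* Suppose $Z\in\mathcal C$. Put $a^2=e_k(Z)^2+b_r(Z)^2$, and let $E=\|W-Z\|$ at the start of a round. Let $Q_\omega$ and $U'$ be the optimal projections for $Z$. Norms of $\omega$-dependent stacks are taken in mean square over $\omega$.

Optimality in Step 1 gives $\|P_\omega W-Z\|\le2E+a$, and hence $\|Y-Z\|\le2E+a$. Optimality in Step 2 then gives $\|Z-UZ\|\le4E+3a$. Also $\|Z-U'Q_\omega Z\|\le a$, because the two projections commute. Therefore
$$D_\omega=UP_\omega W-U'Q_\omega Z\quad\text{satisfies}\quad\|D_\omega\|\le6(E+a).$$
This stack has rank at most $2k$ in direction $\omega$. Its values lie in the range of a projection $U''$ of rank at most $2r$ that does not depend on $\omega$.

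Let $h$ be the error after Step 3. The nearest-point inequality and (2.2) yield
$$\|h\|^2\le\langle h,UY-Z\rangle\le6(E+a)(\epsilon\|h\|+B)+a\|h\| .$$
So either $\|h\|\le B/\epsilon$ or $\|h\|\le12\epsilon(E+a)+a$.

The initial error is at most $p^{d/2}(n\sigma^2+\vartheta)^{1/2}$. For $\epsilon\le1/24$, the final error is therefore at most
$$\frac{1+12\epsilon}{1-12\epsilon}\,a+B/\epsilon+(n\sigma^2+\vartheta)^{1/2}.$$
Taking $\epsilon$ small gives the first bound on the event $Z\in\mathcal C$.

*Rank selection.* Let $W=\widehat Z_{k,r}$, let $W'=\widehat Z$ have selected ranks $(k',r')$, and put $h=W-W'$. Now write $M=UP_\omega$ and $M'=U'P'_\omega$ for the products of the optimal projections for $W$ and $W'$. Let $a'$ be the sum of the four residuals appearing in ${\rm IC}(k,r)$ and ${\rm IC}(k',r')$. The stack
$$D_\omega=(I-M)M'W'=(I-P_\omega)M'W'+P_\omega(I-U)M'W'$$
has rank at most $2k'$ in direction $\omega$. Its values lie in the range of a fixed projection $U''$ of rank at most $2r'$. Moreover $\|(I-M)h+D_\omega\|\le a'$. Hence
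$$\|h\|^2\le K_k(Uh)^2+K_{2k'}(U''h)(\|h\|+a')+a'\|h\| .$$
By (2.2) with $\epsilon=1/10$,
$$\|h\|\lesssim{\rm IC}(k,r)+{\rm IC}(k',r')\le2\,{\rm IC}(k,r).$$
The first bound and the Lipschitz property of $e_k,b_r$ give the second bound on the event $Z\in\mathcal C$.

Finally, every point of $\mathcal C$ is within $p^{d/2}(n\sigma^2+\vartheta)^{1/2}+\|\xi\|$ of $Z$. By Cauchy–Schwarz, the event $Z\notin\mathcal C$ adds $O(\sigma^2(n+\log p))$ to either risk. $\square$

The proof tolerates errors of size $\sigma$ in each step, including in the optimality of $P_\omega$. A function in $V$ changes by $O(\sqrt b)$ times its norm under a translation by $b$ or a rotation by $b/p$. We may therefore take $P_\omega$ piecewise constant in $\omega$, with step functions as its range, on meshes of inverse polynomial size. Step 3 is a semidefinite program. For fixed $d$, the running time is thus polynomial in $n$, $p$ and $\|X\|/\sigma$.

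### 2.2 Proof of Theorem 1(a): preliminaries and the case $d\ge3$

By homogeneity, it suffices to prove that, for $\|h\|=1$, $\mu=\mu(h)$ and every $\theta>0$,
$$K_k(h)^2\lesssim_{d,\theta}(k\mu^{2/d-\theta})^{1/3}.\tag{2.3}$$
By density we take $h$ bounded and compactly supported. We may assume that $\mu$ is small.

Let $\gamma_\omega(f,f')$ be the operator on $L^2(\mathbb R)$ with kernel
$$\gamma_\omega(f,f')(s,s')=\int_{\omega^\perp}\langle f(s\omega+x'),f'(s'\omega+x')\rangle\,dx'.$$
Its trace norm is at most $\|f\|\|f'\|$. Let $\|\cdot\|_{(k)}$ denote the sum of the $k$ largest singular values. Then $K_k(h)^2={\rm E}_\omega\|\gamma_\omega(h,h)\|_{(k)}$. This norm is bounded by the trace norm and by $\sqrt k\,\|\cdot\|_{\rm HS}$.

**Lemma 2.** *For compactly supported $f_i\in L^2$,*
$$\int\langle Sf_1,Sf_2\rangle\overline{\langle Sf_4,Sf_3\rangle}=c_d\,{\rm E}_\omega\iint|s-s'|^{d-2}\gamma_\omega(f_1,f_2)\overline{\gamma_\omega(f_4,f_3)}\,ds\,ds'.$$

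*Proof.* We have $\langle Sf_1,Sf_2\rangle(y,t)=\int e^{-iy\cdot v}A(v,t)\,dv$, where for $a>0$
$$A(a\omega,t)=e^{-ita^2}\int\gamma_\omega(f_1,f_2)(s,s+a)e^{-2iats}ds .$$
Apply Plancherel's theorem in $y$, and then in $t$, which gives a factor $\pi/a$. Use polar coordinates for $v$. Replacing $\omega$ by $-\omega$ accounts for $s'<s$. $\square$

Dyadic cubes are half-open. Put $\mu'=C\mu\log^d(e/\mu)$, and for $0<b<1$ put
$$h^{\delta,b}=h\,1\{b\le\delta^{d/2}|h|\le1/b\}.$$

**Lemma 3.** *For a dyadic cube $\tau$ of side $\delta$,*
$$|S(h1_\tau)|\le\mu'\delta^{d/2},\qquad\int_\tau|h-h^{\delta,b}|\le2b\delta^{d/2}.$$
*Moreover $\sum_{\delta\ \rm dyadic}\|h^{\delta,b}\|^2\lesssim\log(e/b)$.*

*Proof.* Translations and unitary dilations preserve atoms, so for the first two bounds take $\tau=[0,1)^d$. Let $g_0$ be the standard Gaussian atom. The Fourier transform of $1_\tau/g_0$ is $O(\prod_j(1+|y_j|)^{-1})$.

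Its part with $\max_j|y_j|\le\mu^{-2}$ has $L^1$ norm $O(\log^d(e/\mu))$. It contributes $O(\mu\log^d(e/\mu))$, because $g_0e^{i(y\cdot x+t|x|^2)}$ is an atom. The remaining part has $L^2$ norm $O(\mu)$ and contributes $O(\mu)$.

Where $h^{1,b}\ne h$, we have $|h|\le b+b|h|^2$, which gives the second bound. Finally, each point is retained at $O(\log(e/b))$ scales. $\square$

Now let $d\ge3$. If $f$ is supported in a unit cube, then $\|Sf\|_\infty\le\|f\|$. Since $2-4/d\ge2/d$, (1.1) gives
$$\|Sf\|_4^4\lesssim\|Sf\|_\infty^{2/d}\|f\|^{4-2/d}.\tag{2.4}$$

Consider pairs $\pi=(\tau,\tau')$ of nonadjacent dyadic cubes of equal side $\delta$ with adjacent parents. Their products partition $\{(x,\tilde x):x\ne\tilde x\}$. Write $h1_\tau=\sum_{j\ge0}f_{\tau,j}$, where
$$f_{\tau,0}=h^{\delta,\mu}1_\tau,\qquad f_{\tau,j}=(h^{\delta,2^{-j}\mu}-h^{\delta,2^{1-j}\mu})1_\tau\quad(j\ge1).$$
Then $\gamma_\omega(h,h)=\sum_{j,j'}\sum_\pi\gamma_\omega(f_{\tau,j},f_{\tau',j'})$. The series converges in Hilbert–Schmidt norm, being dominated by the kernel of $|h|$.

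Fix $j,j'$, and call the summands $\gamma_\pi$. Put
$$m_\pi=\|f_{\tau,j}\|^2+\|f_{\tau',j'}\|^2,\qquad s_\pi=\|\gamma_\pi\|_{\rm HS}\le m_\pi,$$
$$\nu=(2^{-j-j'}\mu'^2)^{1/d},\qquad L=1+j+j'+\log(1/\mu),$$
and discard pairs with $m_\pi=0$.

The kernel $\gamma_\pi$ is supported where $|s-s'|\approx\delta$. Lemma 3 gives $|Sf_{\tau,j}|\lesssim2^{-j}\mu'\delta^{d/2}$ and bounds the total mass. Rescaling to $\delta=1$ and applying Lemma 2 and (2.4), we obtain
$$\sum_\pi m_\pi\lesssim L,\qquad{\rm E}_\omega s_\pi^2\lesssim\nu\,m_\pi^{2-1/d}.\tag{2.5}$$

Call two pairs of the same scale *linked* if the projections of their first cubes on $\omega$ meet. Unlinked pairs of the same scale have kernels with disjoint supports. Let $D(\pi,\pi')$ be one plus the distance between the first cubes, measured in units of $\delta$. The probability of a link is $O(1/D)$.

Define $V_\pi=\sum m_{\pi'}^{1-1/d}$, summed over the $\pi'$ linked to $\pi$ with $D\le1/\nu$. By Hölder's inequality,
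$${\rm E}_\omega V_\pi\lesssim\Big(\sum m_{\pi'}\Big)^{1-1/d}\Big(\sum_{D\le1/\nu}D^{-d}\Big)^{1/d}\lesssim L .$$
For $\Lambda\ge1$, call $\pi$ *good* if $V_\pi\le\Lambda$. By Markov's inequality, the sum of the other $\gamma_\pi$ has expected trace norm $O(L^2/\Lambda)$.

Different scales have boundedly overlapping supports. Hence $\|\sum_{\rm good}\gamma_\pi\|_{\rm HS}^2\lesssim\sum s_\pi s_{\pi'}$, summed over linked good pairs. Terms with $D>1/\nu$ have total expectation $O(\nu L^2)$. For the others, use
$$2s_\pi s_{\pi'}\le s_\pi^2(m_{\pi'}/m_\pi)^{1-1/d}+s_{\pi'}^2(m_\pi/m_{\pi'})^{1-1/d}.$$
Their sum is at most $\Lambda\sum_\pi s_\pi^2m_\pi^{1/d-1}$, whose expectation is $O(\Lambda\nu L)$ by (2.5). Consequently
$${\rm E}_\omega\Big\|\sum_\pi\gamma_\pi\Big\|_{(k)}\lesssim L^2/\Lambda+L(k\Lambda\nu)^{1/2}.$$
If $k\nu\le1$, take $\Lambda=(k\nu)^{-1/3}$ to get $O(L^2(k\nu)^{1/3})$. If $k\nu>1$, the trace norm gives the same bound. Summing over $j,j'$ proves (2.3) for $d\ge3$. $\square$

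### 2.3 Proof of Theorem 1(a): the case $d=2$

Suppose that the lines meeting both ${\rm supp}f$ and ${\rm supp}f'$ have directions in a set of measure $\psi$. Lemma 2, applied to $(f,f,f',f')$, gives
$$\int|Sf|^2|Sf'|^2\lesssim\psi\,\|f\|^2\|f'\|^2.\tag{2.6}$$

**Lemma 4.** *Let $0<\rho\lesssim\ell\lesssim1$. For $i=1,2,3$, let $(f_{i,\tau})_\tau$ be a finite family, with $f_{i,\tau}$ supported in a dyadic square $\tau$ of side $O(\rho)$ inside a fixed disc. Call $(\tau_1,\tau_2,\tau_3)$ admissible if all $x_i\in\tau_i$ satisfy, with fixed constants,*
$$|x_1-x_2|\approx|x_1-x_3|\approx1,\qquad|x_2-x_3|\approx\ell,\qquad{\rm area}(x_1,x_2,x_3)\gtrsim\rho .$$
*Let $\Omega\subset\mathbb R^3$ be the set where some admissible triple has $|Sf_{i,\tau_i}|\ge1$ for all $i$. Put $m_i=\sum_\tau\|f_{i,\tau}\|^2$ and $m=\sum_im_i$. For every $\zeta>0$,*
$$|\Omega|\lesssim_\zeta(m/\rho)^\zeta(\rho\ell)^{-1/2}(m_1m_2m_3)^{1/2}.$$

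*Proof.* We may assume $\zeta\le1$ and $\Omega\neq\emptyset$, so that each $m_i\gtrsim1$. We first prove, by induction on $R\ge C_0\rho^{-2}$, that every ball $B_R$ satisfies
$$|\Omega\cap B_R|\le C_*R^\zeta(\rho\ell)^{-1/2}(m_1m_2m_3)^{1/2+\zeta}.\tag{2.7}$$
In (2.7) we allow supports to extend $C'R^{-1/2}$ beyond their squares. For large $C'$, sums of packets at radius $R$ satisfy this condition at radii at most $R/2$. For large $C_0$, the enlargement preserves the stated geometry up to a factor 2. Put $\beta=\zeta/100$.

*Base case.* Let $R\le C_1\rho^{-2-20\beta}$, with $C_1$ large. Plancherel's theorem gives $\int_{B_R}|Sf|^2\lesssim R\|f\|^2$. Use this for the third family, and (2.6) with $\psi\lesssim\rho$ for the first two. By Cauchy–Schwarz, $|\Omega\cap B_R|\lesssim(R\rho\,m_1m_2m_3)^{1/2}$, which implies (2.7).

For larger $R$, the number $w=R^{-1/2+2\beta}$ is at most a small multiple of $\rho$, and $R^{1-\beta}\ge C_0\rho^{-2}$. We may assume $m\le R^{10}$, since otherwise (2.7) is trivial. The tails in (G3) are then negligible. Apply (G1) to the indicator of $\Omega\cap B_R$, and call the $R^{1/2+\beta}$-neighborhood of the zero set the *wall*.

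*Cells.* Suppose that half of $\Omega\cap B_R$ lies outside the wall. Then $\gtrsim D^3$ cells each contain a fraction $\gtrsim D^{-3}$ of it outside the wall. A tube meets at most $D+1$ cells outside the wall, because its axis must enter each of them.

For one of these cells, the packets meeting it outside the wall therefore have total weight $O(D^{-2}m_i)$ for all three $i$. Apply the induction hypothesis to twice their sums on $O(1)$ balls of radius $R/2$. We obtain (2.7) multiplied by $O(D^{-6\zeta})$, which is at most 1 for a large fixed $D$.

*The wall.* Otherwise it suffices to bound the part in the wall by half the right side of (2.7). Cover the wall by grid cubes $q$ of side $R^{1/2}$. For each $q$, choose a zero within distance $O(R^{1/2+\beta})$. Let $H_q$ be the tangent plane there to a nonsingular factor. Assign $q$ to a ball $B_j\supset q$ of radius $R^{1-\beta}$ from a boundedly overlapping cover.

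For a function $f$ in one of the families, let $f^j$ be the sum of its packets that meet some $q$ assigned to $B_j$ at an angle greater than $w$ with $H_q$. By (G2), each packet occurs in $O_D(1)$ of the $f^j$. For $q$ assigned to $B_j$, let $f^q$ be the sum of the other packets meeting $q$.

At a point of $\Omega\cap q$, each of the three witnessing functions has $|Sf^j|\ge1/4$ or $|Sf^q|\ge1/4$. The same alternative holds for two indices $a,b$. Let $c$ be the third index.

For the first alternative, apply the induction hypothesis on $B_j$. Use $4f^j$ in families $a,b$ and the original family $c$. The new masses satisfy
$$\sum_j(m_{a,j}m_{b,j})^{1/2+\zeta}\lesssim_D(m_am_b)^{1/2+\zeta}.$$
The contribution is thus $O_D(R^{-\beta\zeta})$ times the right side of (2.7). This factor is at most $1/4$ for large $C_1$.

For the second alternative, let $l\in\{1,\ell\}$ be the separation of $\tau_a$ and $\tau_b$. Let $n_q$ be the unit normal to $H_q$. The angle between $T$ and $H_q$ is comparable to $|n_q\cdot(-2x_T,1)|$. This is $O(w)$ for some $x_T$, so the affine function $n_q\cdot(-2x,1)$ has gradient of size $\approx1$.

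All the $f^q$ are therefore supported within $O(w)$ of its zero line, and (2.6) applies with $\psi\lesssim w/l$. Two tubes at angle $\approx l$ meet $O(R^{3\beta}/l)$ common cubes. Summing over pairs that occur in admissible triples,
$$\sum_q\sum_{\tau_a,\tau_b}\int|Sf^q_{a,\tau_a}|^2|Sf^q_{b,\tau_b}|^2\lesssim R^{-1/2+5\beta}l^{-2}m_am_b .$$

By the area condition, $\tau_c$ lies at distance $\gtrsim\rho/l$ from that line. All packets of $f_{c,\tau_c}$ thus make an angle $\gtrsim\rho/l$ with $H_q$. Let $\tilde f^q$ be the sum of the packets meeting $q$ at such an angle, so that $|S\tilde f^q_{c,\tau_c}|\ge1/2$ at our point. By (G2), each packet occurs for $O_D(R^{3\beta}l/\rho)$ cubes. Hence
$$\sum_q\sum_\tau\int_q|S\tilde f^q_{c,\tau}|^2\lesssim_DR^{1/2+3\beta}(l/\rho)\,m_c .$$
By Cauchy–Schwarz, the second alternative contributes $O_D(R^{4\beta}(\rho l)^{-1/2}(m_1m_2m_3)^{1/2})$. Taking $C_*$ large closes the induction.

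*Removing $R$.* Put $B=Cm/\rho$, and let $Y$ be a maximal $cm^{-1/2}$-separated subset of $\Omega$, with $c$ small. All gradients $\nabla Sf_{i,\tau}$ are $O(m^{1/2})$. Also $\|\sum_\tau|Sf_{1,\tau}|^2\|_2\lesssim m$ by (1.1). Hence $\#Y\lesssim m^{7/2}$. Join points of $Y$ at distance at most $B^{100}$. The components have diameter at most $B^{104}$.

Fix $f=f_{i,\tau}$. Let $\Gamma$ be the Gram matrix of the functions $1_\tau e^{-i(y\cdot x+t|x|^2)}$, $(y,t)\in Y$, and let $\Gamma_0$ be its block-diagonal part over components. By van der Corput's lemma, the other entries are $O(B^{-50})$. Thus
$$\|\Gamma^{1/2}-\Gamma_0^{1/2}\|\le\|\Gamma-\Gamma_0\|^{1/2}\lesssim B^{-23}.$$
The values of $Sf$ on $Y$ have the form $\Gamma^{1/2}v$ with $|v|\le\|f\|$. The blocks of $\Gamma_0^{1/2}v$ are the values of $Sf^{(j)}$ for functions $f^{(j)}$ supported in $\tau$, one for each component, with $\sum_j\|f^{(j)}\|^2\le\|f\|^2$.

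The witnessing inequalities hold for these functions, with threshold $1/2$, on the $cm^{-1/2}$-balls about the points of their components. These balls cover $\Omega$. Apply (2.7) to each component with $R=B^{105}$, sum, and rename $\zeta$. $\square$

We now prove, for every small $\theta>0$, that
$$\int|Sh|^4\lesssim_\theta\mu'^{\,1-6\theta}.\tag{2.8}$$
Lemma 2 gives $K_k(h)^2\lesssim(k\int|Sh|^4)^{1/2}$. Together with $K_k(h)\le1$, this shows that (2.8) implies (2.3).

*Decomposition into rectangles.* By Lemma 2, $\int|Sh|^4$ is an integral over the four vertices of rectangles in the plane. Put $A=10^4$. Assign each quadruple of distinct points the largest dyadic $\delta$ for which its four $\delta$-squares are pairwise at least $A\delta$ apart. This partitions such quadruples into products of squares. Applying Lemma 2 to each product,
$$\int|Sh|^4\le\sum_{(\tau_1,\dots,\tau_4)}\int\prod_i|S(h1_{\tau_i})| .$$
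Only products containing the vertices $v_i$ of some rectangle are needed. Fix one such rectangle for each, and label it cyclically so that $v_1v_2$ and $v_3v_4$ are its short sides. Their length lies in $[A\delta,3A\delta]$. Let the long side lie in $[L,2L)$, with $L$ dyadic, and put $\kappa=\delta/L$.

Fix $\kappa$ and dyadic numbers $a_1,\dots,a_4$. Call a quadruple *active* at $z$ if $a_i\delta<|S(h1_{\tau_i})(z)|\le2a_i\delta$ for all $i$. By Lemma 3, only $a_i\le\mu'$ occur. Let $I$ be the total contribution of active quadruples. Write $\lessapprox$ for inequality up to $C_\zeta(\kappa a_{\min})^{-\zeta}$, for every $\zeta>0$. We claim that
$$I\lessapprox\min\{\kappa,\ \kappa^{-4}a_{\min},\ a_{\max}\}.\tag{2.9}$$
The minimum is at most $(\kappa a_{\min})^\theta a_{\max}^{1-6\theta}$. Taking $\zeta=\theta/2$ and summing over the dyadic parameters then gives (2.8).

To prove (2.9), group quadruples by $L$ and by the dyadic squares $Q_i\supset\tau_i$ of side $L/16$. There are $O(1)$ groups for each $Q_1$. Put
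$$f_\tau=h^{\delta,a_{\min}/4}1_\tau,\qquad m=\sum_{\tau\subset\bigcup Q_i}\|f_\tau\|^2\le1 .$$
By Lemma 3, the sum of $m$ over all groups is $\lessapprox1$. It suffices to bound each group's contribution by $m$ times the right side of (2.9).

Translate and dilate so that $L=1$ and the group lies in a fixed disc. This preserves the quartic integrals. By Lemma 3, an active quadruple has $|Sf_{\tau_i}|\ge\lambda_i:=a_i\kappa/2$. If $J(z)$ counts the active quadruples in the group, its contribution is $O(\lambda_1\lambda_2\lambda_3\lambda_4\int J)$.

*First bound.* Apply Cauchy–Schwarz and (2.6) to the diagonal pairs $(\tau_1,\tau_3)$ and $(\tau_2,\tau_4)$. Each square has $O(1)$ possible short-side neighbors, so the contribution is $O(\kappa m^2)$.

*Second bound.* Omit an index with smallest $a_i$, and apply Lemma 4 to the other three families $f_\tau/\lambda_i$, with $\rho=\ell=\kappa$. Since $J\lesssim\kappa^{-4}$, the contribution is $\lessapprox\kappa^{-4}a_{\min}m^{3/2}$.

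*Third bound.* At a point $z$, the numbers of squares occurring in positions 1 and 2 of active quadruples are comparable. So are those for positions 3 and 4. At logarithmic cost, restrict to the set $G$ where these numbers are $\approx M'$ and $\approx M$, respectively. By symmetry, assume $M'\le M$ and $\lambda_3\ge\lambda_4$.

Fix an active quadruple at $z\in G$. Let $\tau'$, with center $x'$, be any square occurring there in position 3. Put $\alpha_j={\rm area}(v_1,v_j,x')$ for $j=3,4$. We have $|x'-v_1|\ge1/2$ and ${\rm area}(v_1,v_3,v_4)\ge A\kappa/2$. The linear dependence of three plane vectors therefore gives $\max(\alpha_3,\alpha_4)\ge A\kappa/24$.

Choose $j$ attaining this maximum. Moving the vertices within their squares changes the area by at most $20\kappa$. Hence $(\tau_1,\tau_j,\tau')$ is admissible, with dyadic parameters
$$\rho\gtrsim\max(\alpha_3,\kappa),\qquad\ell\approx\max(|x'-v_3|,\kappa).$$

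The number of squares $\tau'$ for which the product of these two maxima is at most $u$ is $O(u\kappa^{-2}\log(1/\kappa))$. Indeed, for each dyadic $\ell$ they lie in a rectangle of dimensions $O(\ell)\times O(u/\ell)$. At least half of the occurring squares therefore give
$$\rho\ell\gtrsim M\kappa^2/\log(1/\kappa).$$
Each triple arises $O(1)$ times. We obtain $\gtrsim J(z)M$ admissible triples, in $O(\log^2(1/\kappa))$ classes $(j,\rho,\ell)$.

For each class, form the three families $f_\tau/\lambda_1$, $f_\tau/\lambda_j$ and $f_\tau/\lambda_3$. Retain their members independently, with probabilities $1/(2M')$, $1/(2M)$ and $1/(2M)$. Among the squares occurring at $z$ in the respective positions, exactly a prescribed triple survives with probability $\gtrsim1/(M'M^2)$. These events are disjoint.

Apply Lemma 4 to the retained families, take expectations and sum over classes. This gives
$$\frac1{M'M}\int_GJ\lessapprox(M\kappa^2)^{-1/2}\Big(\frac{m^3}{M'M^2}\Big)^{1/2}\frac1{\lambda_1\lambda_3\lambda_4}.$$
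The contribution is thus $\lessapprox(M'/M)^{1/2}(\lambda_2/\kappa)m^{3/2}\le a_{\max}m$. This proves (2.9) and completes the proof of Theorem 1. $\square$

## 3 Cryo-EM applications

### 3.1 The hybrid model for randomly oriented particles

Let $d=2$. Suppose that the clean images $f_1,\dots,f_n$ have a common rotation-invariant law and are independent of the noise, and let $Z_i=\Pi f_i$. Rotation invariance holds for any molecule and any distribution of views and conformations, provided that the in-plane angle is uniform and the contrast transfer function is radial.

Let $A,B$ be $k$-dimensional spaces of one-dimensional pixel functions. Let $\Pi_*$ project onto an $r$-dimensional subspace of $A\otimes B$, with any mean image counted as part of the signal. With these subspaces known, 2SDR returns $\Pi_*X_i$, and its risk per image is
$$\mathcal R_*={\rm E}\|f_1-\Pi_*f_1\|^2+r\sigma^2 .$$

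**Corollary.** *For every such choice of subspaces, if $n\ge k^{4+\eta}\log p$, then*
$$n^{-1}\sum_i{\rm E}\|\widehat Z_i-f_i\|^2\le C(\eta)\,\mathcal R_* .$$

*Proof.* Put $a^2={\rm E}\|f_1-\Pi_*f_1\|^2$. Using the projection onto $A$ in every direction, rotation invariance gives ${\rm E}\,e_k(F)^2\le na^2$. Since the range of $\Pi_*$ lies in $V$, we also have ${\rm E}\|F-Z\|^2\le na^2$ and ${\rm E}\,b_r(Z)^2\le na^2$. Hence ${\rm E}\,e_k(Z)^2\le4na^2$, and Theorem 2 applies. $\square$

Theorem 2 also covers aligned stacks and density maps, whose common orientation in the grid is arbitrary. For a single volume, its variance term is $O(\sigma^2k^{3+\eta}\log p)$. If $k$ is fixed and $e_k(Z)=o(\|Z\|)$, consistent polynomial-time recovery therefore needs only $\|Z\|^2\gg\sigma^2\log p$. The threshold in a fixed frame is $\sigma^2p^{3/2}$ (Section 1.1).

### 3.2 Optimality and comparison with fixed-axis methods

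**Proposition.** *(a) The exponent $d$ in Theorem 1(b) cannot be lowered.*

*(b) Let $r\le\min(n,k^d/d!)$ and let $p$ be sufficiently large. Every estimator has risk at least $c_d\sigma^2r(n+k^d)$ at some $Z$ with $e_k(Z)\le\sigma$ and $b_r(Z)=0$.*

*(c) For large $p$, there is a stack with $e_1(Z)\le\sigma$ and $b_1(Z)=0$ on which every estimator commuting with orthogonal transformations of the first pixel index has risk at least $c\sigma^2p$.*

The class in (c) includes PCA, MPCA and 2SDR. On the same stack, $\widehat Z$ has risk $O(\sigma^2(n+\log p))$.

*Proof.* Let $\mathcal H_k$ consist of $e^{-|x|^2}$ times polynomials of total degree less than $k$. Its dimension is at least $k^d/d!$, and every stack from $\mathcal H_k$ has $e_k=0$. If the stack is an orthonormal basis, an $N$-dimensional space captures at most a fraction $N/\dim\mathcal H_k$ of its squared norm. This proves (a).

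Center $\mathcal H_k$ in the grid and dilate it by $p^{3/4}$. Then $\Pi$ changes its members by a relative amount $O_k(p^{-3/4})$. Consider stacks from $\Pi\mathcal H_k$ in which only the first $r$ images are nonzero, or in which all images lie in a fixed $r$-dimensional subspace. These form linear spaces of dimensions $m=r\dim\mathcal H_k$ and $m=rn$. For large $p$, their balls of radius $\sigma\sqrt m$ satisfy the constraints in (b). The Gaussian minimax risk on such a ball is at least $c\sigma^2m$.

For (c), take $k=1$ and a stack from $\Pi\mathcal H_1$ with squared norm $\sigma^2p$. It has the form $u\otimes v$, with $u\in\mathbb R^p$, $|u|^2=\sigma^2p$ and $\|v\|=1$. An equivariant estimator has the same risk for all $u$ on this sphere. That risk is at least the Bayes risk under the uniform prior with $v$ known, which is at least $c\sigma^2p$. $\square$

The rate in (b) is attainable up to a factor $k^\eta\log p$ if running time is ignored. Replace $\mathcal C$ by the convex set of $W$ such that, for every $v=\sum c_\phi\phi$,
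$$|\langle X-W,v\rangle|\le C\sigma\Big(\sqrt n\,\|v\|+\sqrt{\log p}\sum|c_\phi|\Big).$$
Apply Chevet's inequality and Gaussian concentration on the sets $\{\|v\|\le1,\ \sum|c_\phi|\le2^j\}$, $j\ge0$. A union bound shows that this convex set contains $Z$ with probability at least $1-p^{-2d}$. Inequality (2.1) now holds, up to constants, with $\vartheta=\sigma^2\log p$. The proof of Theorem 2 then gives the variance term $\sigma^2r(n+k^{d+\eta}\log p)$.

## 4 Discussion

For images without preferred axes, the Kronecker envelope carries little information beyond its size. To any fixed relative accuracy, what MPCA captures with a core of $k^d$ entries is captured by about as many Gaussians from one fixed family. The cost of learning the envelope accordingly falls from a power of $p$ to $\log p$.

The polynomial-time procedure is minimax up to $k^\eta\log p$ for a single image, for MPCA without a second stage, and for the hybrid model when $n\ge k^{2d}$. In the remaining range, its bound has $k^{2d}$ where the lower bound has $k^d$. This resembles the computational gap in sparse PCA [7], but we have not proved it necessary. We also do not know whether $\eta$ can be removed. The procedure assumes white noise of known variance, its running time is a polynomial of high degree, and it has not been tested on experimental data.
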